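# On the switch from the modified Newton method to Steffensen's method in Banach spaces

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H99, 65J15

**Keywords:** Steffensen's method; Modified Newton method; Predictor–corrector method; Semilocal convergence; Majorant principle

## Abstract

We give a short, self-contained proof of the predictor–corrector theorem of Ezquerro, Hernández, Romero and Velasco, with the number of predictor steps that they published. The proof shows that Steffensen's iterates stay close to Newton's. We assume the strict Kantorovich inequality, without which the published number is undefined. We also require at least one predictor step, and a domain that contains the Kantorovich ball enlarged by the residual bound at the switch. Examples show that the statement is false if either requirement is omitted.

## 1. Introduction

Let $\Omega$ be an open convex subset of a Banach space $X$, and let $F:\Omega\to X$ have a Lipschitz continuous derivative. We want to approximate a solution of

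$$F(x)=0. \tag{1}$$

Newton's method,

$$w_{n+1}=w_n-[F'(w_n)]^{-1}F(w_n),\qquad n\ge0, \tag{2}$$

needs a new derivative at every step. Steffensen's method uses instead the divided difference $[z,y;F]=\int_0^1F'(z+\tau(y-z))\,d\tau$:

$$y_n=z_n+F(z_n),\qquad z_{n+1}=z_n-[z_n,y_n;F]^{-1}F(z_n),\qquad n\ge0. \tag{3}$$

Its study in Banach spaces goes back at least to Chen [1]. Since (3) is more sensitive than (2) to the starting point, Ezquerro, Hernández, Romero and Velasco [2] proposed to start it after $N$ steps of the modified Newton method:

$$x_{j+1}=x_j-[F'(x_0)]^{-1}F(x_j),\quad 0\le j<N,\qquad z_0=x_N. \tag{4}$$

Their main result [2, Theorem 5] asserts that this scheme converges under Kantorovich's conditions, for an explicit value $N=N_0$. Other predictors are studied in [3,4], and a scale invariant variant of (3) in [5]. These works concern different iterations, and we know of no essentially different proof of the theorem in [2].

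The argument in [2] uses two majorant polynomials, one for each method. It estimates the constants afresh at $x_N$ and solves a quadratic inequality to pass from one polynomial to the other. A factor is lost in that last step, so the argument does not justify the published $N_0$ (see Section 4).

Our aim is to prove the theorem more simply while keeping the published $N_0$. We use one polynomial and build no majorizing sequence for (3). Instead, we run (2) and (3) from the same point and bound the distance between them. The only result that we quote, apart from elementary calculus, is the Banach lemma.

The statement in [2] needs two corrections. The domain must have room for the auxiliary points $y_n$, and a nonpositive value of $N_0$ is to be replaced by $1$. Moreover, $N_0$ is undefined when Kantorovich's inequality is an equality, and we claim nothing in that case.

Several ingredients are known. The majorant principle is Kantorovich's [6], and we use it in the form given by Ferreira and Svaiter [7]. The estimates for divided differences are standard [8]. The quotient in Section 3 comes from Ostrowski [9] and is also used in [2]. Comparing a perturbed Newton sequence with the exact one is an old idea in rounding error analysis; see, for instance, [10]. Our contribution is to carry out this comparison for (3), under a condition that the published $N_0$ guarantees.

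In Section 2, we compare Steffensen's method with Newton's. In Section 3, we bound the residual left by the predictor. The main theorem follows in Section 4. In Section 5, we return to the application in [2] and give the two counterexamples.

We write $B(x,\varrho)$ and $\overline{B(x,\varrho)}$ for the open and closed balls of centre $x$ and radius $\varrho$.

## 2. Steffensen's method compared with Newton's method

The following conditions, with $x_0\in\Omega$, are assumed in all the theorems below:

- (C1) $\|F(x_0)\|\le\alpha_0$;
- (C2) $F'(x_0)$ is invertible and $\|[F'(x_0)]^{-1}\|\le\beta_0$;
- (C3) $\|F'(x)-F'(y)\|\le k\|x-y\|$ for $x,y\in\Omega$;
- (C4) $0<k\alpha_0\beta_0^2<\frac12$.

We put

$$\mu=\frac1{\beta_0},\qquad \delta=\sqrt{\mu^2-2k\alpha_0},\qquad p(t)=\frac k2t^2-\mu t+\alpha_0 .$$

The zeros of $p$ are $t^*=(\mu-\delta)/k$ and $t^{**}=(\mu+\delta)/k$, and $p$ is positive and decreasing on $[0,t^*)$.

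If the norm of $X$ is multiplied by $k$, the iterations, the operator norms, $\mu$ and $\delta$ do not change. Lengths and residuals are multiplied by $k$, and the Lipschitz constant becomes $1$. We therefore state the theorems for general $k$, but **take $k=1$ in their proofs and in (5)–(7).**

For $0\le t<t^*$ and $m=-p'(t)=\mu-t$, we have

$$m>\delta,\qquad 2p(t)=m^2-\delta^2,\qquad \frac{p(t)}m=(t^*-t)\,\frac{m+\delta}{2m}<t^*-t. \tag{5}$$

For points of $\Omega$, integration of (C3) gives

$$\|[z,y;F]-F'(w)\|\le\tfrac12\big(\|z-w\|+\|y-w\|\big), \tag{6}$$

$$\|F(x)-F(z)-[z,y;F](x-z)\|\le\tfrac12\|x-z\|\,\|x-y\|. \tag{7}$$

For (7), note that the vector on the left is $([z,x;F]-[z,y;F])(x-z)$.

We use the Banach lemma in this form: if $\|A^{-1}\|\le1/c$ and $\|D-A\|\le e<c$, then $D$ is invertible and $\|D^{-1}\|\le1/(c-e)$.

### 2.1. One step of Newton's method or of the modified Newton method

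As in [7], we consider the sets

$$K(t)=\{x\in\Omega:\ \|x-x_0\|\le t,\ \|F(x)\|\le p(t)\},\qquad 0\le t<t^*.$$

Clearly $x_0\in K(0)$. The Newton case of the next result is [7, Lemma 7]. The same computation covers the predictor.

**Theorem 1.** *Suppose that (C1)–(C4) hold, $B(x_0,t^*)\subseteq\Omega$ and $x\in K(t)$. Let $(A,c)$ be either $(F'(x_0),\mu)$ or $(F'(x),-p'(t))$, and put $s=p(t)/c$. Then $\|A^{-1}\|\le1/c$ and $t+s<t^*$. Moreover, $x^+=x-A^{-1}F(x)$ satisfies $\|x^+-x\|\le s$ and $x^+\in K(t+s)$.*

**Proof.** Let $m=\mu-t$. In both cases $\|F'(x)-A\|\le c-m$, and $\|A^{-1}\|\le1/c$ by (C2) and the Banach lemma. So $\|x^+-x\|\le s$, and $\|x^+-x_0\|\le t+s<t^*$ by (5). By (6),

$$\|F(x^+)\|=\|([x,x^+;F]-A)(x^+-x)\|\le\left(c-m+\frac s2\right)s=p(t)-ms+\frac{s^2}2=p(t+s).\qquad\square$$

### 2.2. Convergence of Steffensen's method

**Theorem 2.** *Suppose that (C1)–(C4) hold. Let $z_0\in K(t)$ and $r=p(t)$. If*

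$$kr\le\min\left\{\frac25,\frac{7\delta}8\right\} \tag{8}$$

*and $B(x_0,t^*+r)\subseteq\Omega$, then sequence (3) is well defined and converges to a solution $x^*\in\overline{B(x_0,t^*)}$ of (1).*

**Proof.** *Newton's sequence.* Start (2) at $w_0=z_0$. By Theorem 1, $w_n\in K(\tau_n)$, $\|[F'(w_n)]^{-1}\|\le1/m_n$ and $\|w_{n+1}-w_n\|\le s_n$, where

$$\tau_0=t,\qquad m_n=\mu-\tau_n,\qquad s_n=p(\tau_n)/m_n,\qquad \tau_{n+1}=\tau_n+s_n<t^*.$$

Hence $\sum s_n<\infty$ and $p(\tau_n)=m_ns_n\to0$, so $w_n$ converges to a solution $x^*\in\overline{B(x_0,t^*)}$. Every point within distance $r$ of some $w_n$ lies in $\Omega$.

Since $p(\tau_{n+1})=s_n^2/2$, formula (5) gives

$$m_n=s_n+m_{n+1}=s_n+\sqrt{s_n^2+\delta^2}. \tag{9}$$

We prove by induction that, for $n\ge1$, the points $z_n,y_n$ are defined, lie in $\Omega$ and satisfy

$$u_n:=\|z_n-w_n\|+\|y_n-w_n\|\le R:=\tfrac98r. \tag{10}$$

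Observe that $u_n\le2\|z_n-w_n\|+\|F(z_n)\|$.

*The first step.* Since $\|y_0-w_0\|\le r$, the operator $D=[z_0,y_0;F]$ is defined, and $\|D-F'(z_0)\|\le r/2$. By (5), (8) and the inequality $2r\sqrt{2r/5}\le r^2+2r/5$,

$$m_0^2=2r+\delta^2\ge2r+\tfrac54r^2\ge\left(\tfrac r2+\sqrt{8r/5}\right)^2 .$$

So $D$ is invertible, and

$$\|z_1-z_0\|\le\frac r{m_0-r/2}\le\sigma:=\sqrt{5r/8},\qquad\text{where}\quad \sigma\le\frac12,\quad \frac\sigma{m_0}\le\frac{\sqrt5}4<\frac9{16}.$$

The identity $F'(z_0)(z_1-w_1)=(F'(z_0)-D)(z_1-z_0)$ gives

$$\|z_1-w_1\|\le\frac{r\sigma}{2m_0}\le\frac9{32}r.$$

Thus $z_1\in\Omega$, and (7) gives

$$\|F(z_1)\|\le\tfrac12\sigma(\sigma+r)\le\tfrac5{16}r+\tfrac14r=\tfrac9{16}r.$$

Therefore $\|y_1-w_1\|<r$ and $u_1\le R$.

*The later steps.* Assume the claim for some $n\ge1$, and omit the index $n$. Let $D=[z,y;F]$. By (9), the Cauchy–Schwarz inequality and (8),

$$2m\ge3s+\sqrt3\,\delta\ge3s+\tfrac74R,\qquad\text{so that}\qquad 2m-u\ge3\left(s+\tfrac u4\right)>0.$$

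By (6), $D$ is invertible and $\|D^{-1}\|\le2/(2m-u)$. The definitions of the two methods give

$$D(z_{n+1}-w_{n+1})=\big(F(w)-F(z)-D(w-z)\big)+\big(F'(w)-D\big)(w_{n+1}-w).$$

By (7) and (6), the two terms have norms at most $u^2/8$ and $us/2$. Hence

$$\|z_{n+1}-w_{n+1}\|\le\frac{u(s+u/4)}{2m-u}\le\frac u3. \tag{11}$$

In particular, $z_{n+1}\in\Omega$. The mean of $\|z_{n+1}-z\|$ and $\|z_{n+1}-y\|$ is at most $u/3+s+u/2$, so (7) gives

$$\|F(z_{n+1})\|\le\tfrac12\left(s+\tfrac56u\right)^2. \tag{12}$$

Since $R\le\delta$ and $n\ge1$, it follows from (9) that

$$s(s+R)\le sm=p(\tau_n)\le p(\tau_1)=\frac{r^2}{2m_0^2}\le\frac r{4+2r}.$$

Consequently,

$$\left(s+\tfrac56R\right)^2\le\tfrac53s(s+R)+r^2\le r\left(\frac5{12+6r}+r\right)\le\frac34r=\frac23R,$$

because the last bracket increases with $r$ and equals $269/360$ at $r=2/5$. So the right sides of (11) and (12) are both at most $R/3$. This gives $\|y_{n+1}-w_{n+1}\|<r$ and $u_{n+1}\le R$, and completes the induction.

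*The limit.* Let $\ell=\limsup u_n$, so that $\ell\le R<1/2$. As $s_n\to0$, (11) and (12) give $\ell\le\frac23\ell+\frac12\ell^2$. This forces $\ell=0$, and hence $z_n\to x^*$. $\square$

## 3. The residual of the modified Newton method

Define

$$t_0=0,\qquad t_{n+1}=t_n+\beta_0p(t_n),\qquad q=k\beta_0t^*\in(0,1).$$

By (5), the sequence $\{t_n\}$ increases and stays below $t^*$. We now determine when $r=p(t_N)$ satisfies (8).

**Theorem 3.** *Suppose that (C4) holds and $0<\theta\le\min\{2\delta,4/5\}$. If $N\ge1$ and*

$$\frac1{t^*q^N}\ge\frac1{t^{**}}+\frac{k\delta}\theta, \tag{13}$$

*then $r=p(t_N)$ satisfies (8).*

**Proof.** Put $a_n=t^*-t_n$ and $b_n=t^{**}-t_n=a_n+2\delta$. Since $p(t_n)=a_nb_n/2$ and $t^*+t^{**}=2\mu$,

$$a_{n+1}=a_n\frac{t^*+t_n}{2\mu},\qquad b_{n+1}=b_n\frac{t^{**}+t_n}{2\mu}.$$

So $b_n/a_n$ is multiplied by $t^{**}/t^*$ at the first step, and by at least $\mu/t^*=1/q$ at every later step. With $a=a_N$, condition (13) gives

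$$1+\frac{2\delta}a\ge\left(\frac{t^{**}}{t^*}\right)^2q^{1-N}=\frac{(t^{**})^2}{\mu t^*q^N}\ge1+\frac\delta\mu+\frac{\delta(t^{**})^2}{\mu\theta}.$$

As $b_1=(t^{**})^2/(2\mu)$, this says that

$$\frac1a\ge\frac1{2\mu}+\frac{b_1}\theta. \tag{14}$$

In particular, $r\le ab_1/2\le\theta/2\le2/5$.

Suppose now that $r>7\delta/8$. Then $\delta<1/2$. Also $a>\delta$, since otherwise $r\le3\delta^2/2<3\delta/4$. Put $m=\mu-t_N=a+\delta$ and $m'=\mu-t_1=b_1-\delta$. Then $m'\ge m$, and $m'\ge\mu/2$ by (C4). The function

$$\varphi(x)=\frac1{4x}+\frac{x+\delta}{2\delta}$$

increases for $x\ge m$, because $m^2\ge2r>\delta$. From (14) and $\theta\le2\delta$ we obtain

$$1\ge a\varphi(m')\ge a\varphi(m)=\frac a{4(a+\delta)}+\frac r\delta>\frac18+\frac78,$$

a contradiction. $\square$

## 4. Semilocal convergence of the predictor–corrector method

Taking logarithms, we see that (13) holds for every $N\ge N(\theta)$, where

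$$N(\theta)=1+\left\lfloor\frac1{\log q}\,\log\frac{\theta\,t^{**}}{t^*(\theta+k\delta t^{**})}\right\rfloor. \tag{15}$$

We next identify the number published in [2]. The constant $\tilde\beta=\beta_0/(1-k\beta_0t^*)$ used there equals $1/\delta$. The two cases of [2, formula (16)] together read $N_0=N(\theta_0)$, with

$$\theta_0=\min\{2\delta,P\},\qquad P=\frac{2(3+2\tilde\beta)\tilde\beta-4\sqrt{\tilde\beta^2+3\tilde\beta+1}}{5\tilde\beta^2}=\frac{4+6\delta-4\delta\sqrt{1+3\delta+\delta^2}}5 .$$

The formula for $N_0$ has a meaning only if $0<q<1$, which is (C4), and $P>0$. Indeed, $P>-2\delta^2>-k\delta t^{**}$ always holds, so for $P\le0$ the argument of the logarithm is not positive.

Moreover, $\theta_0\le4/5$. This is clear if $\delta\le2/5$. Otherwise $\sqrt{1+3\delta+\delta^2}>3/2$, and so $P<4/5$. Thus Theorem 3 applies to $\theta_0$ whenever $N_0$ is defined, and we arrive at the main result.

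**Theorem 4.** *Let $F:\Omega\subseteq X\to X$ be continuously differentiable on an open convex subset of a Banach space, and suppose that (C1)–(C4) hold. Let $0<\theta\le\min\{2\delta,4/5\}$, let $N\ge\max\{1,N(\theta)\}$ be an integer, and suppose that*

$$B\big(x_0,t^*+p(t_N)\big)\subseteq\Omega. \tag{16}$$

*Then the method formed by predictor (4) and corrector (3) is well defined and converges to a solution $x^*\in\overline{B(x_0,t^*)}$ of (1).*

*In particular, under (16), this holds for $N=\max\{1,N_0\}$ whenever the number $N_0$ of [2, Theorem 5] is defined.*

**Proof.** Theorem 1 gives $x_N\in K(t_N)$. By Theorem 3, $r=p(t_N)$ satisfies (8). So Theorem 2 applies to $z_0=x_N$. $\square$

The choice $\theta=\min\{2\delta,4/5\}$ never asks for more steps than $\theta_0$, and it remains available when $P\le0$.

Since $p(t_N)\le p(t_1)<\alpha_0/4$, condition (16) holds if $B(x_0,t^*+\alpha_0/4)\subseteq\Omega$. A margin of this kind is assumed in [2, Theorem 2]. It is missing from [2, Theorem 5], which is deduced from that result.

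Finally, we locate the gap mentioned in the introduction. In [2], the number $P$ serves as the smaller zero of $5\tilde\beta^2x^2-4\tilde\beta(3+2\tilde\beta)x+4$. That zero has $4\tilde\beta$ in place of $4$ in front of the radical, so $P$ is too large when $\tilde\beta>1$. Our proof is unaffected, as it uses only $0<\theta_0\le\min\{2\delta,4/5\}$.

## 5. Application and counterexamples

### 5.1. A discretized Hammerstein equation

For the system in [2, Section 5], we have $\Omega=\mathbb R^8$, and the reported constants are

$$\alpha_0=0.6713\ldots,\qquad \beta_0=1.6549\ldots,\qquad k=0.2471\ldots,\qquad \tilde\beta=5.4777\ldots$$

The quotient inside the integer part in (15) is about $-0.8$. So Theorem 4 guarantees convergence after one predictor step, which is the number of steps taken in [2]. We can also check (8) directly: $kp(t_1)\approx0.038$, while $7\delta/8\approx0.160$.

For the same bounds $p(t_1)$ and $\tilde\beta$, the quantity $M\tilde\alpha b^2$ of [2, Theorem 2] is about $1.6$, whereas that theorem requires it to be at most $1/2$.

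### 5.2. The domain needs a margin

Take $X=\mathbb R$, $\Omega=(-2,\,1.001)$, $F(x)=\frac12(x-1)(x-3)$ and $x_0=0$. Then

$$\alpha_0=\tfrac32,\quad \beta_0=\tfrac12,\quad k=\delta=t^*=1,\quad t^{**}=3,\quad P=2-\tfrac4{\sqrt5},\quad N_0=3 .$$

All the hypotheses of [2, Theorem 5] hold, and $\Omega$ even contains $\overline{B(x_0,t^*)}$. However, $x_3=1-847/16384$, and

$$y_0=x_3+F(x_3)=1+\tfrac12(1-x_3)^2>1.001 .$$

So $y_0\notin\Omega$, and the first corrector step is undefined.

### 5.3. The value $N_0=0$ cannot be accepted in general

Take $\Omega=X=\mathbb R^4$ with the $\ell^1$ norm, $x_0=0$, $\mu=13/10$ and $0\le\lambda\le1$. Let

$$F(a,b,c,d)=\left(\mu c,\ \ \mu d,\ \ \tfrac34-\mu a+ac,\ \ -\mu b+\tfrac12a^2+ab+\tfrac\lambda2b^2+b(d-c)\right).$$

Here $F'(0)$ is $\mu$ times a signed permutation, and $\|F''(e_i,e_j)\|\le1$ for all coordinate vectors $e_i,e_j$. So (C1)–(C4) hold with $\alpha_0=3/4$, $\beta_0=1/\mu$ and $k=1$. We find $\delta=\sqrt{0.19}$ and $\theta_0=P\approx0.772$. The quotient in (15) is about $-0.035$, so $N_0=0$.

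Start (3) at $z_0=0$. If $z=(a,b,0,0)$, then $F(z)$ has the form $(0,0,f,g)$. Since $F$ is quadratic,

$$[z,z+F(z);F]=F'(a,b,f/2,g/2).$$

Up to sign, this matrix has determinant $\mu^2(\mu-f/2)\Delta$, where

$$\Delta=-\mu+a+\lambda b+\tfrac12(g-f).$$

The first two steps are well defined and do not depend on $\lambda$:

$$z_1=(30/37,\,0,\,0,\,0),\qquad z_2=(0.6014\ldots,\ 0.9196\ldots,\ 0,\ 0).$$

At $z_2$ we obtain $\Delta=-0.913\ldots+(1.131\ldots)\lambda$, which vanishes for some $\lambda\in(0,1)$. For this $\lambda$, the divided difference is singular and $z_3$ is undefined. By Theorem 4, one predictor step is enough to restore convergence.

## References

[1] K.-W. Chen, Generalization of Steffensen's method for operator equations in Banach space, Comment. Math. Univ. Carolin. 5 (1964) 47–77.

[2] J.A. Ezquerro, M.A. Hernández, N. Romero, A.I. Velasco, On Steffensen's method on Banach spaces, J. Comput. Appl. Math. 249 (2013) 9–23.

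[3] J.A. Ezquerro, M.A. Hernández-Verón, M.J. Rubio, A.I. Velasco, An hybrid method that improves the accessibility of Steffensen's method, Numer. Algorithms 66 (2014) 241–267.

[4] M.A. Hernández-Verón, S. Yadav, Á.A. Magreñán, E. Martínez, S. Singh, An algorithm derivative-free to improve the Steffensen-type methods, Symmetry 14 (2022), article 4.

[5] V.F. Candela, On the adimensional scale invariant Steffensen (ASIS) method, arXiv:2106.07603.

[6] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[7] O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[8] F.A. Potra, V. Pták, Nondiscrete Induction and Iterative Processes, Pitman, 1984.

[9] A.M. Ostrowski, Solution of Equations and Systems of Equations, Academic Press, New York, 1966.

[10] P. Lancaster, Error analysis for the Newton–Raphson method, Numer. Math. 9 (1966) 55–68.
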